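# Generalized Gramians of Linear Switched Systems: Two-Sided Energy Bounds and Lower Bounds for Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontes Duff, Grundel and Benner proved that the ranges of the generalized Lyapunov Gramians of a linear switched system are its reachable and observable spaces. We strengthen this to two-sided energy estimates, assuming that the generalized Lyapunov operator is stable. Let $n$ be the order, $M$ the number of modes and $\Lambda\ge1$ a bound for the reference mode in a Lyapunov norm, and fix the stability margin. With energies discounted by $e^{-t}$, each generalized Gramian dominates the Gramian of every switching signal. Conversely, it is at most $(cM)^n\Lambda^{n-1}$ times an explicit average of these Gramians, and this factor is optimal up to the value of $c$. We also prove a dimension-free converse of Hölder type, whose exponent has the optimal order $1/\log(M\Lambda)$. Two consequences follow: two-sided bounds for the undiscounted minimum control energy on every finite horizon, and a lower bound, in terms of the generalized Hankel singular values, for the discounted error of every reduced switched model.

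## 1 Introduction

The object of this paper is the linear switched system (LSS)
$$
\dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad y(t)=C_{q(t)}x(t), \tag{1}
$$
with state $x(t)\in\mathbb R^n$. The switching signal $q$ takes values in $\Omega=\{1,\dots,M\}$, $M\ge2$, and has finitely many jumps on bounded intervals. The initial state is zero unless stated otherwise.

The reachable set $\mathcal R$ and the observable set $\mathcal O$ of (1) are subspaces, and one switching signal suffices to reach all of $\mathcal R$ [2, 3]. Pontes Duff, Grundel and Benner [1] introduced Gramians $\mathcal P,\mathcal Q$ that solve generalized Lyapunov equations. Their main theorem states that $\operatorname{range}\mathcal P=\mathcal R$ and $\operatorname{range}\mathcal Q=\mathcal O$. It underlies later reduction methods for switched descriptor systems [10] and for optimal control [11].

Balanced truncation, however, separates small eigenvalues from large ones, and an identity between ranges does not explain what their sizes mean. Energy estimates for various Gramians are known for switched systems [4, 5] and for bilinear systems [6, 7, 8, 9]. The closest to our setting is that of Redmann [8], who bounds the state of a bilinear system by its generalized Lyapunov Gramian. These estimates show that a direction in which the Gramian is small is hard to reach or to observe. We know of no converse for $\mathcal P$ and $\mathcal Q$, showing that a direction in which the Gramian is large can be excited or observed by an actual switching signal with a quantified energy.

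We prove such a converse whenever the generalized Lyapunov operator is stable, and in particular under the hypothesis of [1]. The main result is Theorem 2. For a fixed stability margin, it determines the worst-case gap between the generalized Gramians and the discounted energies up to a factor $c^n$, and it gives a second estimate that does not involve $n$. The range theorem of [1] is a corollary. The numerical constants are large, and we have not optimized them.

**Outline.** Section 2 introduces the Gramians to be compared. Section 3 states the energy bounds, and Section 4 applies them to model reduction. The examples in Section 5 establish sharpness, and Section 6 concludes. The two longer proofs are in the appendices.

**Notations.** Symmetric matrices are compared in the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $X^\dagger$ for the pseudoinverse, $\lambda_k(X)$ for the $k$-th largest eigenvalue, and $\mathcal L_A(X)=AX+XA^\top$. The dual of (1) is the LSS with matrices $(A_j^\top,C_j^\top,B_j^\top)$.

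## 2 Generalized Gramians and Gramians of switching signals

### 2.1 Generalized Gramians

As in [1], let
$$
A=A_1,\qquad D_j=A_j-A_1,\qquad B=[B_1\ \cdots\ B_M],\qquad \Pi(X)=\sum_{j=2}^M D_jXD_j^\top .
$$
For Hurwitz $A$, the generalized reachability Gramian is the series
$$
\mathcal P=\sum_{k\ge0}(-\mathcal L_A^{-1}\Pi)^k(-\mathcal L_A^{-1})(BB^\top).
$$
When the series converges, it solves
$$
\mathcal L_A(\mathcal P)+\Pi(\mathcal P)+BB^\top=0. \tag{2}
$$
The generalized observability Gramian $\mathcal Q$ is the same object for the dual system. The standing hypothesis of [1] is that, for some $\alpha,\beta>0$,
$$
\|e^{At}\|\le\beta e^{-\alpha t}\quad(t\ge0),\qquad \|\Pi(I)\|<2\alpha/\beta^2. \tag{3}
$$
We use a weaker hypothesis, which names the two parameters in our bounds.

**Assumption 1.** There are a matrix $H>0$ and numbers $\eta\in(0,1]$, $\Lambda\ge1$ such that
$$
\mathcal L_A(H)+\eta H+(1+\eta)\Pi(H)\le0,\qquad AHA^\top\le\Lambda^2H .
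$$

The operator $\mathcal L_A+\Pi$ is Hurwitz if and only if $(\mathcal L_A+\Pi)(H)<0$ for some $H>0$, and then the series for $\mathcal P$ converges [12, Theorem 3.6.1]. Hence Assumption 1 holds for some $H,\eta,\Lambda$ exactly when $\mathcal L_A+\Pi$ is Hurwitz. It then holds for the dual system too, possibly with other constants.

**Proposition 1 (Scope of Assumption 1).**

1. *Under (3), Assumption 1 holds with $\Lambda=\max\{1,\|A\|\}$ and $\eta=\min\{1,(2\alpha-a)/(2+a)\}$, where $a=\beta^2\|\Pi(I)\|$.*
2. *If $A$ is Hurwitz and the series for $\mathcal P$ converges, then (1) restricts to $\operatorname{range}\mathcal P$, and the restricted system satisfies Assumption 1.*

*Proof.* For item 1, take $H=\int_0^\infty e^{\eta t}e^{At}e^{A^\top t}dt$. Then $\mathcal L_A(H)+\eta H=-I$ and
$$
(1+\eta)\Pi(H)\le\frac{(1+\eta)a}{2\alpha-\eta}I\le I .
$$
Since $A$ commutes with $e^{At}$, we also have $AHA^\top\le\|A\|^2H$.

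For item 2, let $\mathcal P\xi=0$. Evaluating the quadratic form (2) at $\xi$ gives $B^\top\xi=0$ and $\mathcal PD_j^\top\xi=0$. Applying (2) to $\xi$ then gives $\mathcal PA^\top\xi=0$. So $\operatorname{range}\mathcal P$ contains $\operatorname{range}B$ and is invariant under every $A_j$.

On this subspace $\mathcal P>0$, and $\mathcal T=-\mathcal L_A^{-1}\Pi$ satisfies $\mathcal T^k(\mathcal P)\to0$. Thus $\mathcal T^k(\mathcal P)\le\mathcal P/2$ for some $k$. Hence $H=\sum_k\mathcal T^k(-\mathcal L_A^{-1})(I)>0$ converges, and $(\mathcal L_A+\Pi)(H)=-I$. ∎

### 2.2 Gramians of switching signals

Let $\Phi_q(t,t')$ be the transition matrix of $\dot x=A_{q(t)}x$. We place the final time of a reachability problem at $0$, and write $G_q(t)=\Phi_q(0,t)B_{q(t)}$ for $t\le0$. Define
$$
W_q(T)=\int_{-T}^0G_qG_q^\top dt,\qquad W_q=\int_{-\infty}^0e^{t}\,G_qG_q^\top dt,
$$
$$
V_q=\int_0^\infty e^{-t}\,\Phi_q(t,0)^\top C_{q(t)}^\top C_{q(t)}\Phi_q(t,0)\,dt .
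$$
Thus $W_q(T)$ is the usual reachability Gramian of the signal $q$. The matrices $W_q$ and $V_q$ are its discounted reachability and observability Gramians. Example 2 shows that the discount is needed.

**Definition 1 (Mean Gramians).** Let $\tau=1/(12\Lambda)$. Let $q$ be constant on the intervals $[k\tau,(k+1)\tau)$, $k\in\mathbb Z$, with independent values distributed according to
$$
\pi_1=\tfrac12,\qquad \pi_j=\tfrac1{2(M-1)}\quad(j\ge2).
$$
The mean Gramians are $\overline W=\mathbb E\,W_q$ and $\overline V=\mathbb E\,V_q$.

## 3 Gramians and reachability and observability energies

We first recall the result to be strengthened.

**Theorem 1 (Ranges, [1, Theorem 3]).** *Under (3), $\operatorname{range}\mathcal P=\mathcal R$ and $\operatorname{range}\mathcal Q=\mathcal O$.*

Our main result compares the matrices themselves.

**Theorem 2 (Two-sided Gramian bounds).** *Let Assumption 1 hold, and put*
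$$
K=\Big(\frac{2^{45}M}{\eta^2}\Big)^{n}\Lambda^{n-1},\qquad L=\frac{2^{20}M}{\eta},\qquad s=\frac{\eta}{2^{20}\log(M\Lambda)} .
$$

*(a) For every switching signal $q$ and every $T>0$, $W_q\le\mathcal P$ and $W_q(T)\le e^T\mathcal P$.*

*(b) $\overline W\le\mathcal P\le K\,\overline W$.*

*(c) If $H$ is scaled so that $\mathcal P\le H$, then for all $\xi\in\mathbb R^n$,*
$$
\xi^\top\mathcal P\xi\le L\,(\xi^\top\overline W\xi)^{s}\,(\xi^\top H\xi)^{1-s}.
$$

*If the dual system satisfies Assumption 1, the corresponding bounds hold for $\mathcal Q$, $V_q$ and $\overline V$, with the constants of the dual system.*

*Proof.* Parts (a)–(c) are proved in Appendix A. The last statement follows because $V_q$ is the discounted reachability Gramian of the dual system for the signal $t\mapsto q(-t)$. ∎

Part (a) is the easy direction, and it rests on the completion of squares used in [8]. The new content is in (b) and (c). For fixed $\eta$, Example 1 shows that $K$ is optimal up to a factor $c^n$ and that $s$ is optimal up to a constant factor.

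An average of Gramians does not by itself provide a control, because a trajectory follows one signal. The next result supplies such a signal.

**Theorem 3 (One signal on a finite horizon).** *Let Assumption 1 hold, let $T>0$, and put $R=nM\Lambda(1+1/T)/\eta$. There is a switching signal $q$ with*
$$
\mathcal P\le R^{362n}\,W_q(T).
$$

*Proof.* See Appendix B. ∎

For $\eta=1$ and $T\le1$, Example 1 shows that no factor below $(R/240)^{(n-1)/2}$ is possible.

Let $J_T(x)$ be the infimum of $\int\|u\|^2dt$ over all pairs $(u,q)$ that steer $0$ to $x$ in time $T$. Let $J_o(x)=\sup_q\int_0^\infty e^{-t}\|y\|^2dt$, where $x(0)=x$ and $u=0$.

**Corollary 1 (Control and output energies).** *Let the system and its dual satisfy Assumption 1 with the same $\eta,\Lambda$. Then $J_T(x)=\infty$ for $x\notin\operatorname{range}\mathcal P$, and*
$$
e^{-T}x^\top\mathcal P^\dagger x\le J_T(x)\le R^{362n}\,x^\top\mathcal P^\dagger x\qquad(x\in\operatorname{range}\mathcal P),
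$$
$$
K^{-1}x^\top\mathcal Qx\le J_o(x)\le x^\top\mathcal Qx\qquad(x\in\mathbb R^n).
$$

*Proof.* For fixed $q$, the minimum energy is $\sup_\xi\big(2\xi^\top x-\xi^\top W_q(T)\xi\big)$, which decreases as $W_q(T)$ increases. Apply Theorems 2(a) and 3. For the output energy, use Theorem 2 and $J_o(x)=\sup_qx^\top V_qx\ge x^\top\overline Vx$. ∎

A state is reachable exactly when $J_T(x)<\infty$ for some $T$, and unobservable exactly when $J_o(x)=0$. So Corollary 1 contains Theorem 1, which is not used in our proofs.

## 4 Model reduction

Let $\sigma_k=\lambda_k(\mathcal P\mathcal Q)^{1/2}$ be the generalized Hankel singular values. For an LSS $\hat\Sigma$ with the same mode set and output $\hat y$, define the discounted error
$$
\operatorname{err}(\hat\Sigma)=\sup_q\,\sup_{u\ne0}\frac{\|e^{-t/2}(y-\hat y)\|_{L_2(0,\infty)}}{\|e^{-t/2}u\|_{L_2(0,\infty)}} .
$$
This is the ordinary worst-case $L_2$ error after all state matrices are shifted by $-\frac12I$. Let $\mathcal E_r$ be its infimum over all LSS of order at most $r$, stable or not.

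**Theorem 4 (Bounds for the best reduced model).** *Let the system and its dual satisfy Assumption 1 with the same $\eta,\Lambda$ and with matrices $H\ge\mathcal P$ and $H'\ge\mathcal Q$. Put $h=\lambda_1(HH')^{1/2}$. Then, for $1\le r<n$,*
$$
\mathcal E_r\ge h\Big(\frac{\sigma_{r+1}}{Lh}\Big)^{1/s^2}. \tag{4}
$$
*If moreover $\mathcal P,\mathcal Q>0$, the balanced truncation $\hat\Sigma_r$ of order $r$ based on $\mathcal P,\mathcal Q$ satisfies*
$$
\operatorname{err}(\hat\Sigma_r)\le2\sum_{k=r+1}^n\sigma_k\le2Lh\sum_{k=r}^{n-1}(\mathcal E_k/h)^{s^2}. \tag{5}
$$

*Proof.* We adapt the Hankel operator argument for time-invariant systems [16]. Let $T$ be a multiple of $\tau$. The random signal of Definition 1 has finitely many pasts $a$ on $[-T,0)$ and futures $b$ on $[0,T)$. Denote their probabilities by $p_a$ and $p_b$.

For the shifted system, let $\mathsf R_a$ map the past input to $x(0)$, and let $\mathsf O_b$ map $x(0)$ to the future output. Consider the block operator
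$$
\mathsf H=\big(\sqrt{p_bp_a}\,\mathsf O_b\mathsf R_a\big)_{b,a}.
$$
It factors through $\mathbb R^n$. Its nonzero squared singular values are the nonzero eigenvalues of $(\sum_ap_a\mathsf R_a\mathsf R_a^*)(\sum_bp_b\mathsf O_b^*\mathsf O_b)$, and this matrix tends to $\overline W\,\overline V$ as $T\to\infty$.

The corresponding operator $\hat{\mathsf H}$ of a model of order $r$ has rank at most $r$. Any past can be concatenated with any future, so $\|\mathsf O_b\mathsf R_a-\hat{\mathsf O}_b\hat{\mathsf R}_a\|\le\operatorname{err}(\hat\Sigma)$. Since $\sum_{a,b}p_ap_b=1$, it follows that $\|\mathsf H-\hat{\mathsf H}\|\le\operatorname{err}(\hat\Sigma)$. Hence
$$
\mathcal E_r^2\ge\lambda_{r+1}(\overline W\,\overline V).
$$

Apply Theorem 2(c) to $\xi=\mathcal Q^{1/2}\zeta$, and its dual version to $\xi=\overline W^{1/2}\zeta$, with $\|\zeta\|=1$. Both $\lambda_1(H\mathcal Q)$ and $\lambda_1(\overline WH')$ are at most $h^2$. The Courant–Fischer theorem therefore gives
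$$
\frac{\lambda_k(\mathcal P\mathcal Q)}{h^2}\le L\Big(\frac{\lambda_k(\overline W\mathcal Q)}{h^2}\Big)^s,\qquad
\frac{\lambda_k(\overline W\mathcal Q)}{h^2}\le L\Big(\frac{\lambda_k(\overline W\,\overline V)}{h^2}\Big)^s .
$$
As $L^{1+s}\le L^2$, this proves (4) and the second inequality in (5).

The first inequality in (5) comes from [4, Theorem 6]. That theorem bounds the worst-case $L_2$ error of balanced truncation by $2\sum_{k>r}\sigma_k$, provided the two positive definite matrices being balanced satisfy the reachability and observability Lyapunov inequalities of every mode. By (7) below and its dual, $\mathcal P$ and $\mathcal Q$ satisfy these inequalities for the matrices $A_j-\frac12I$. Truncation commutes with this shift. ∎

For instance, consider a family of systems as in Theorem 4, with $\mathcal P,\mathcal Q>0$ and common $M,\eta,\Lambda,h$. If some reduction method achieves discounted errors $O(e^{-br})$, $b>0$, uniformly in $n$, then the method of [1] achieves $O(e^{-bs^2r})$ uniformly in $n$.

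## 5 Examples

### 5.1 Example 1: Sharpness

Let $n\ge2$ and $k=n-1$. Let $S$ be the shift given by $Se_i=e_{i+1}$ and $Se_n=0$. Take
$$
A_1=-\Lambda I,\qquad A_j=-\Lambda I+dS\quad(j\ge2),\qquad B_j=e_1,\qquad d^2=\frac{\Lambda}{2(M-1)} .
$$
All modes are Hurwitz and $\|\Pi(I)\|=\Lambda/2$, so (3) holds. Assumption 1 holds with $H=\frac M{2\Lambda}I$ and any $\eta\le1$. Solving (2) gives
$$
\mathcal P=\frac{M}{2\Lambda}\operatorname{diag}(1,4^{-1},\dots,4^{-k})\le H .
$$
For any signal, $e_n^\top G_q(-t)=e^{-\Lambda t}(d\ell)^k/k!$, where $\ell\le t$ is the time spent outside mode 1 during $[-t,0]$. Since $\binom{2k}k\le4^k$,
$$
e_n^\top W_qe_n\le\frac{\binom{2k}{k}d^{2k}}{(2\Lambda+1)^{2k+1}}\le\frac{\rho^{-k}}{2\Lambda},\qquad
\rho=\frac{(M-1)(2\Lambda+1)^2}{2\Lambda}\ge\max\{\tfrac92,M\Lambda\}.
$$
This has the following consequences, even if the mean is replaced by the supremum over all signals.

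- The factor in Theorem 2(b) must be at least $M(\rho/4)^{n-1}\ge4^{1-n}M^n\Lambda^{n-1}$. It is exponential in $n$ even for $M=2$ and $\Lambda=1$.
- An inequality as in Theorem 2(c), with prefactor and exponent independent of $n$, requires $s\le\log4/\log(M\Lambda)$.

Now let $\eta=1$ and $T\le1$. The same integral without discount shows that the factor in Theorem 3 must be at least $(M\Lambda/4)^k$. The system built with $\Lambda=1$ satisfies Assumption 1 for every $\Lambda\ge1$, and it has $e_n^\top W_q(T)e_n\le M^{-k}T^{2k}/(k!)^2$. So the factor must also be at least $(Mk^2/(30T^2))^k$. The geometric mean of these two bounds is at least $(R/240)^{k/2}$.

### 5.2 Example 2: The discount

Let $n=1$, $A_1=-\frac12$, $A_2=d-\frac12$ and $B_1=B_2=1$, with $0<d<1$. Then (3) holds and $\mathcal P=2/(1-d^2)$.

For $q\equiv2$, the Gramian with discount rate $\gamma$ equals $1/(\gamma+1-2d)$ if $\gamma>2d-1$, and is infinite otherwise. So Theorem 2(a) fails for every rate below 1. Without discount it fails even for Hurwitz modes, and with any constant factor, as one sees by letting $d\uparrow\frac12$.

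## 6 Conclusion

Under stability of the generalized Lyapunov operator, the Gramians of [1] bound the finite-horizon control energy and the discounted output energy from both sides. For a fixed stability margin, the worst-case gap for discounted Gramians is $M^n\Lambda^{n-1}$ up to a factor $c^n$, and the best dimension-free exponent has order $1/\log(M\Lambda)$. The generalized Hankel singular values also limit the accuracy of every reduced switched model. We have not determined the optimal dependence on $\eta$, nor the best exponents in Theorems 3 and 4.

## Appendix A: Proof of Theorem 2

The idea is to enlarge the mean Gramian, by two operator monotone functions, until it controls the series that represents $\mathcal P$.

All Gramians transform by congruence under a change of coordinates, so we assume $H=I$. For use in Appendix B, we allow any discount rate $\gamma\ge1$. Put
$$
N_j=A_j-\tfrac\gamma2I,\qquad \tau=\frac1{12\gamma\Lambda},\qquad W_q^\gamma=\int_{-\infty}^0e^{\gamma t}G_qG_q^\top dt,\qquad X=\mathbb E\,W_q^\gamma ,
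$$
where the random signal is that of Definition 1 with this $\tau$. For $\gamma=1$ we have $X=\overline W$.

For $Y\ge0$, the inequality $(I-D_j)Y(I-D_j)^\top\ge0$ gives
$$
\mathcal L_{N_j}(Y)\le\mathcal L_A(Y)+\Pi(Y). \tag{6}
$$

**Proposition 2.** *For every $q$, $W_q^\gamma\le\mathcal P$. In particular, Theorem 2(a) holds.*

*Proof.* By (2) and (6),
$$
\mathcal L_{N_j}(\mathcal P)+B_jB_j^\top\le0\qquad(j\in\Omega). \tag{7}
$$
Hence the derivative of $e^{\gamma t}\Phi_q(0,t)\mathcal P\Phi_q(0,t)^\top$ is at least $e^{\gamma t}G_qG_q^\top$. Integrate over $[-T,0]$ and let $T\to\infty$. Finally, $W_q(T)\le e^TW_q$. ∎

Let $\mathcal F$ be the class of finite functions on $[0,\infty)$ of the form
$$
f(x)=ax+\int_{(0,\infty)}\frac{\lambda x}{x+\lambda}\,d\nu(\lambda),
$$
where $a\ge0$ and $\nu$ is a positive measure. It contains $x^\theta$ for $0<\theta<1$.

A map is completely positive if it is a sum or an integral of maps $Y\mapsto SYS^\top$. The next proposition is a classical interpolation property of $\mathcal F$ [13, 14]. We include its short proof.

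**Proposition 3.** *Let $\mathcal T$ be completely positive, $Y\ge0$, $f\in\mathcal F$ and $b,\kappa>0$. If $\mathcal T(I)\le bI$ and $\mathcal T(Y)\le\kappa bY$, then $\mathcal T(f(Y))\le b\,f(\kappa Y)$.*

*Proof.* By linearity it suffices to treat $f(x)=\lambda x/(x+\lambda)$, for which
$$
\xi^\top f(Y)\xi=\min_{v+z=\xi}\big(v^\top Yv+\lambda\|z\|^2\big).
$$
Given $\xi=v+z$, use the decomposition $S^\top\xi=S^\top v+S^\top z$ in every term of $\mathcal T$. This gives
$$
\xi^\top\mathcal T(f(Y))\xi\le v^\top\mathcal T(Y)v+\lambda z^\top\mathcal T(I)z\le b\big(\kappa v^\top Yv+\lambda\|z\|^2\big).
$$
Minimize over $v+z=\xi$. ∎

The dimension enters only through the next proposition. It provides a function that is almost constant near each eigenvalue of a given matrix.

**Proposition 4.** *Let $Y\ge0$ be $n\times n$, $\kappa\ge1$ and $0<\delta\le1$. There is $f\in\mathcal F$ with*
$$
Y\le f(Y)\le\frac2\delta\Big(\frac\kappa{\delta^2}\Big)^{n-1}Y,\qquad f(\kappa Y)\le(1+\delta)^2f(Y).
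$$

*Proof.* If $Y=0$ or $\kappa=1$, take $f(x)=x$. Otherwise let $x_1<\dots<x_r$, $r\le n$, be the distinct positive eigenvalues of $Y$. Write $\mathcal I=\bigcup_i[\delta x_i,\kappa x_i/\delta]$ as a union of disjoint intervals $[a_k,b_k]$, and set
$$
w(x)=\exp\int_{\mathcal I}\frac{d\lambda}{x+\lambda}=\prod_k\frac{x+b_k}{x+a_k},\qquad f(x)=\frac{x\,w(x)}{w(x_r)} .
$$
Partial fractions give $w(x)=1+\sum_kc_k/(x+a_k)$, where
$$
c_k=(b_k-a_k)\prod_{l\ne k}\frac{b_l-a_k}{a_l-a_k}.
$$
Each $c_k$ is positive because the intervals are disjoint. So $f\in\mathcal F$.

The function $w$ is decreasing, and
$$
w(0)\le(\kappa/\delta^2)^r,\qquad w(x_r)\ge\frac{1+\kappa/\delta}{1+\delta}\ge\frac\kappa{2\delta}.
$$
This proves the first pair of inequalities. For $x=x_i$, the integrand below is nonnegative, so restricting the integral to $[\delta x,\kappa x/\delta]$ gives
$$
\frac{f(\kappa x)}{f(x)}=\kappa\exp\Big(-\int_{\mathcal I}\Big(\frac1{x+\lambda}-\frac1{\kappa x+\lambda}\Big)d\lambda\Big)\le\frac{\kappa^2(1+\delta)^2}{(\kappa+\delta)^2}\le(1+\delta)^2 .
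$$
Since $f(0)=0$, the inequalities also hold on $\ker Y$. ∎

We next describe the mean Gramian. Define
$$
F_j=e^{\tau N_j},\qquad F=\sum_j\pi_jF_j,\qquad E_j=I-F_j,\qquad E=I-F,
$$
$$
\Theta_j=\int_0^\tau e^{N_jt}B_jB_j^\top e^{N_j^\top t}dt,\qquad \Gamma(Y)=\sum_{k\ge0}F^kY(F^k)^\top,
$$
$$
\Psi(Y)=\Gamma\Big(\sum_j\pi_j(F_j-F)Y(F_j-F)^\top\Big).
$$
By (6) with $Y=I$, we have $\|e^{N_jt}\|\le e^{-\eta t/2}$. So $\|F\|<1$ and $\Gamma$ is well defined.

Assumption 1 also gives $\Pi(I)\le2\Lambda I$. Hence $\|N_j\|\le\Lambda+\sqrt{2\Lambda}+\gamma/2\le3\gamma\Lambda$, and
$$
\|E_j\|\le\tau\|N_j\|\le\tfrac14. \tag{8}
$$

**Proposition 5.** *The following inequalities hold:*
$$
E_jXE_j^\top\le4MX,\qquad \Theta_j\le2MX,\qquad \Gamma\Big(\sum_j\pi_j\Theta_j\Big)\le X,
$$
$$
\Psi(X)\le X,\qquad \Psi(I)\le\frac{2\tau}MI .
$$

*Proof.* Conditioning on the mode in $[-\tau,0)$ gives the usual second-moment equation of a jump linear system (cf. [15]):
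$$
X=\sum_j\pi_j(F_jXF_j^\top+\Theta_j).
$$
Thus $F_jXF_j^\top$ and $\Theta_j$ are at most $2(M-1)X$. Together with $E_jXE_j^\top\le2X+2F_jXF_j^\top$, this gives the first two inequalities. Splitting $F_j=F+(F_j-F)$ turns the equation into $X=\Psi(X)+\Gamma(\sum_j\pi_j\Theta_j)$, which gives the next two.

For the last inequality, use
$$
F_j-F_1=\int_0^\tau e^{N_1t}D_je^{N_j(\tau-t)}dt
$$
and $\Pi(I)\le-(N_1+N_1^\top)$. The Cauchy–Schwarz inequality gives
$$
\sum_{j\ge2}(F_j-F_1)(F_j-F_1)^\top\le\tau\int_0^\tau e^{N_1t}\,\Pi(I)\,e^{N_1^\top t}dt\le\tau(I-F_1F_1^\top).
$$
Moreover, $FF^\top\le\sum_j\pi_jF_jF_j^\top\le\frac12(I+F_1F_1^\top)$, so $I-F_1F_1^\top\le2(I-FF^\top)$. Therefore
$$
\sum_j\pi_j(F_j-F)(F_j-F)^\top\le\sum_j\pi_j(F_j-F_1)(F_j-F_1)^\top\le\frac{\tau}{M-1}(I-FF^\top).
$$
Apply $\Gamma$, and use $\Gamma(I-FF^\top)=I$ and $M-1\ge M/2$. ∎

The next proposition passes from the sampled matrices $F_j$ back to the generators.

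**Proposition 6.** *Let $\kappa=64\gamma M\Lambda$, $f\in\mathcal F$ and $Z=f(X)$. Suppose that $X\le Z$ and $f(\kappa X)\le4Z$. Then there is $Y$ with $0\le Y\le144MZ$ and*
$$
\mathcal L_A(Y)+2^{-11}\Pi(Y)+BB^\top\le(\gamma+2^{10})Y. \tag{9}
$$
*Moreover, $A_jZA_j^\top\le(9\gamma\Lambda)^2Z$ for all $j$.*

*Proof.* By (8) and Proposition 5, Proposition 3 applies to the map $E_j(\cdot)E_j^\top$ with $b=1/16$, and to $\Psi$ with $b=2\tau/M$. It gives
$$
E_jZE_j^\top\le\tfrac14Z,\qquad\Psi(Z)\le\frac{8\tau}MZ. \tag{10}
$$

*Step 1: two seminorms.* For a square matrix $S$, let $|S|$ be the least $c\ge0$ with $SZS^\top\le c^2Z$. For a tuple $(U_j)_{j\in\Omega}$ of matrices of equal size with $n$ rows, let $[\![U_j]\!]$ be the least $c\ge0$ with
$$
\tau\,\Gamma\Big(\sum_j\pi_jU_jU_j^\top\Big)\le c^2Z .
$$
In both cases the value is $\infty$ if no such $c$ exists.

Both quantities satisfy the triangle inequality, also for convergent series, and $|\cdot|$ is submultiplicative. If $S$ commutes with $F$, then $[\![SU_j]\!]\le|S|\,[\![U_j]\!]$. By (10), $|E_j|\le\frac12$, and hence $|E|\le\frac12$.

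Suppose that $U_jU_j^\top\le c^2Z$ for every $j$. Then (10) gives $[\![(E_j-E)U_j]\!]\le c\tau\sqrt{8/M}$. Combine this with the identity
$$
E_j^k-E^k=\sum_{l=0}^{k-1}E^l(E_j-E)E_j^{k-1-l}.
$$
For every power series $\varphi$ with nonnegative coefficients and radius of convergence at least 1, we obtain
$$
[\![(\varphi(E_j)-\varphi(E))U_j]\!]\le\varphi'(\tfrac12)\,c\tau\sqrt{8/M}. \tag{11}
$$

*Step 2: the state matrices.* Let $g(z)=-\log(1-z)$. By (8), $g(E_j)=-\tau N_j$. Thus $|N_j|\le(\log2)/\tau$ and $|A_j|\le9\gamma\Lambda$, which is the last assertion of the proposition.

Define $N=-g(E)/\tau$ and $\Delta_j=N_j-N$. Then $e^{\tau N}=F$, so $N$ is Hurwitz, and $|\tau N|\le\log2$. Applying (11) with $\varphi=g$ and $U_j=Z^{1/2}$ gives
$$
[\![\Delta_jZ^{1/2}]\!]^2\le32/M. \tag{12}
$$

*Step 3: the input matrices.* Let $\tilde B_j=\tau^{-1}\int_0^\tau e^{N_jt}B_j\,dt$ and $\chi(z)=g(z)/z$, so that $B_j=\chi(E_j)\tilde B_j$. The Cauchy–Schwarz inequality gives $\tau\tilde B_j\tilde B_j^\top\le\Theta_j$. By Proposition 5,
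$$
[\![\tilde B_j]\!]\le1,\qquad \tilde B_j\tilde B_j^\top\le(2M/\tau)Z .
$$
Write $B_j=\chi(E)\tilde B_j+(\chi(E_j)-\chi(E))\tilde B_j$. We have $\chi(\frac12)=2\log2$, $\chi'(\frac12)=4-4\log2$ and $\tau\le\frac1{12}$. So (11) gives
$$
[\![B_j]\!]\le\chi(\tfrac12)+4\chi'(\tfrac12)\sqrt\tau\le3. \tag{13}
$$

*Step 4: a Lyapunov inequality.* Define
$$
\mathcal G(S)=\int_0^\infty e^{Nt}Se^{N^\top t}dt=\int_0^\tau e^{Nt}\,\Gamma(S)\,e^{N^\top t}dt,
$$
$$
\Xi(S)=(M-1)\sum_j\pi_j\Delta_jS\Delta_j^\top=\frac12\sum_{j\ge2}\big(\Delta_1S\Delta_1^\top+\Delta_jS\Delta_j^\top\big).
$$
Since $|e^{Nt}|\le2$ on $[0,\tau]$, (12) and (13) give $\mathcal G(\Xi(Z))\le128Z$ and $\mathcal G(BB^\top)\le72MZ$. Hence
$$
Y:=\mathcal G\big(BB^\top+2^{-8}\,\Xi(144MZ)\big)\le144MZ,
$$
and consequently
$$
\mathcal L_N(Y)+2^{-8}\Xi(Y)+BB^\top\le0 .
$$
Finally, $A=N+\Delta_1+\frac\gamma2I$ and $D_j=\Delta_j-\Delta_1$. The second identity gives $\Pi(Y)\le4\Xi(Y)$. We also have
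$$
\Delta_1Y+Y\Delta_1^\top\le2^{10}Y+2^{-10}\Delta_1Y\Delta_1^\top\le2^{10}Y+2^{-9}\Xi(Y).
$$
These three inequalities give (9). ∎

It remains to remove the shift and the small weight in (9). Put $\omega=2^{11}\gamma$ and $\epsilon=\eta/\omega$.

**Proposition 7.** *Let $Y\ge0$ satisfy (9). Let $f\in\mathcal F$ satisfy $Y\le f(Y)$ and $f(2^{12}Y)\le(1+\epsilon/2)f(Y)$. Then $\mathcal P\le(3/\epsilon)f(Y)$.*

*Proof.* The maps
$$
\mathcal G_\omega(S)=(\omega-\mathcal L_A)^{-1}(S)=\int_0^\infty e^{-\omega t}e^{At}Se^{A^\top t}dt,\qquad \mathcal U(S)=\mathcal G_\omega\big(\omega S+\Pi(S)\big)
$$
are completely positive. Assumption 1 and (9) give, respectively,
$$
(\omega-\mathcal L_A)(I)\ge(1+\epsilon)\big(\omega I+\Pi(I)\big),
$$
$$
(\omega-\mathcal L_A)(Y)\ge2^{-11}\big(\omega Y+\Pi(Y)\big)+BB^\top .
$$
Apply $\mathcal G_\omega$ to both. With $b=(1+\epsilon)^{-1}\in[\frac12,1)$, we obtain
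$$
\mathcal U(I)\le bI,\qquad \mathcal U(Y)\le2^{12}bY,\qquad \mathcal G_\omega(BB^\top)\le Y\le f(Y).
$$
By Proposition 3, $\mathcal U(f(Y))\le b(1+\epsilon/2)f(Y)$.

Equation (2) reads $\mathcal P=\mathcal G_\omega(BB^\top)+\mathcal U(\mathcal P)$, and $\mathcal U^k\to0$ because $b<1$. Therefore
$$
\mathcal P=\sum_{k\ge0}\mathcal U^k\big(\mathcal G_\omega(BB^\top)\big)\le\frac{f(Y)}{1-b(1+\epsilon/2)}\le\frac3\epsilon f(Y).\qquad∎
$$

**Proof of Theorem 2(b).** Apply Proposition 4 to $X$ with $\kappa=64\gamma M\Lambda$ and $\delta=1$. This gives a matrix $Z$ that satisfies the hypotheses of Proposition 6 and
$$
X\le Z\le2(64\gamma M\Lambda)^{n-1}X. \tag{14}
$$
Let $Y$ be given by Proposition 6. Apply Proposition 4 to $Y$ with $\kappa=2^{12}$ and $\delta=\epsilon/5$. Since $(1+\delta)^2\le1+\epsilon/2$, Proposition 7 gives
$$
\mathcal P\le\frac{30}{\epsilon^2}\Big(\frac{25\cdot2^{12}}{\epsilon^2}\Big)^{n-1}\cdot288M\,(64\gamma M\Lambda)^{n-1}X .
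$$
As $\epsilon^{-2}=2^{22}\gamma^2/\eta^2$, we conclude that
$$
\mathcal P\le K_\gamma X,\qquad K_\gamma=\big(2^{45}\gamma^3M/\eta^2\big)^n\Lambda^{n-1}. \tag{15}
$$
For $\gamma=1$, this and Proposition 2 prove (b). ∎

**Proof of Theorem 2(c).** Now $\gamma=1$ and $X\le\mathcal P\le I$. Put
$$
s_1=\frac{\log4}{\log(64M\Lambda)}\ge\frac1{6\log(M\Lambda)},\qquad s_2=\frac{\log(1+\epsilon/2)}{\log2^{12}}\ge\frac\epsilon{25}.
$$
Then $s_1s_2\ge s$. Proposition 6 with $f(x)=x^{s_1}$ gives a solution of (9) with $Y\le144MX^{s_1}\le144MI$.

Next apply Proposition 7 with $f(x)=144M\,(x/(144M))^{s_2}$. Since $x^{s_2}$ is operator monotone,
$$
\mathcal P\le\frac{432M}{\epsilon}X^{s_1s_2}\le L\,X^s .
$$
For a unit vector $\xi$, Jensen's inequality gives $\xi^\top X^s\xi\le(\xi^\top X\xi)^s$. This proves (c). ∎

## Appendix B: Proof of Theorem 3

Assume $\mathcal P\ne0$, since otherwise there is nothing to prove. Put $T_0=\min\{T,1/(9\Lambda)\}$ and $t_0=T_0/(3n)$. We build $q$ backwards on $3n$ windows of length $t_0$.

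*Step 1: one window.* Take $\gamma=R^{12}$. We have $R\ge2$, $n\le R/2$ and $1/t_0\le14R$. From (15), $K_1\le R^{47n}$ and $2K_\gamma\le R^{84n}$. Therefore
$$
(\gamma-1)t_0\ge\tfrac{511}{14}R^2\ge84\,n\log R\ge\log(2K_\gamma).
$$
Splitting the integral at $-t_0$ and using Theorem 2(a) gives
$$
W_q^\gamma\le W_q(t_0)+e^{-(\gamma-1)t_0}\mathcal P .
$$
Take expectations and use (15) to obtain
$$
\mathcal P\le2K_\gamma\,\mathbb E\,W_q(t_0). \tag{16}
$$

*Step 2: transport.* Let $Z$ be the matrix in (14) for discount rate 1. It satisfies $K_1^{-1}\mathcal P\le Z\le K_1\mathcal P$. By Proposition 6, $|A_j|\le9\Lambda$ in the seminorm defined by $Z$.

Thus every transition matrix $\Phi$ over a time at most $T_0$ has $|\Phi^{-1}|\le e$, that is, $Z\le e^2\Phi Z\Phi^\top$. Combining this with (16) gives
$$
\mathbb E\big[\Phi W_q(t_0)\Phi^\top\big]\ge\mu\,\mathcal P,\qquad \mu^{-1}=2e^2K_1^2K_\gamma\le R^{181n}. \tag{17}
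$$

*Step 3: choice of the windows.* We use a standard determinant potential. By Theorem 2(a), all Gramians involved have their range in $\operatorname{range}\mathcal P$. We work on this subspace, in coordinates where $\mathcal P=I$.

Suppose that $q$ has been chosen on $[-kt_0,0)$, and put $S_k=W_q(kt_0)$, with $S_0=0$. If the next window carries the signal $q'$, then
$$
S_{k+1}-S_k=\Phi W_{q'}(t_0)\Phi^\top,\qquad \Phi=\Phi_q(0,-kt_0).
$$
By (17), we can choose $q'$ so that
$$
\operatorname{tr}\big((S_k+\mu^2I)^{-1}(S_{k+1}-S_k)\big)\ge\mu\operatorname{tr}\big((S_k+\mu^2I)^{-1}\big).
$$
Make this choice for $k=0,\dots,3n-1$.

Suppose that $S_{3n}$ has an eigenvalue below $\mu^2$. Then so does every $S_k$, and the right-hand side above is at least $1/(2\mu)$. Since $\det(I+U)\ge\operatorname{tr}U$ for $U\ge0$, each step multiplies $\det(S_k+\mu^2I)$ by at least $1/(2\mu)$.

On the other hand, $S_{3n}\le eI$ by Theorem 2(a). Hence $(2\mu)^{-3n}\le(4/\mu^2)^n$, which means $\mu\ge1/32$. This contradicts the definition of $\mu$.

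Thus $S_{3n}\ge\mu^2\mathcal P$. Extending $q$ arbitrarily to $[-T,0)$ gives $W_q(T)\ge S_{3n}\ge R^{-362n}\mathcal P$. ∎
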